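# Global Convergence in Activation Steering: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation steering changes the behavior of a language model by editing a hidden vector. The COAST method of Nguyen et al. (2026) chooses the edit by minimizing a quadratic "collateral damage" over a sphere. Its main theorem asserts that the Riemannian gradient flow started at the Slerp point always converges to a global minimizer. **That theorem is false as stated, so it cannot be proved at full strength.** We give a three-dimensional counterexample that survives perturbation. We then prove the conclusion for the original starting point under a sign condition, and for every instance after a simple change of starting point. The proof differentiates one ratio. It uses no analysis of critical points, treats degenerate and generic instances together, and gives convergence rates. We also determine exactly which weighting matrices and steering directions make the original statement true for almost every input.

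## 1. Introduction

Steering an activation toward one feature can disturb its alignment with others. Nguyen et al. (2026) measure this disturbance by a positive semidefinite (PSD) quadratic form. Their method, COAST, minimizes it over the unit vectors that have a prescribed alignment with the target direction. It starts at the feasible point nearest to the activation, called the *Slerp point*, and follows the negative Riemannian gradient.

A quadratic on a sphere can have a local minimizer that is not global. Theorem 1 of Nguyen et al. says that their starting point always leads to a global one. The argument combines LaSalle's principle, connectedness of limit sets, a count of polynomial roots, the classification of local minimizers by Martínez (1994), and a separating hyperplane. Along the way it drops the alignment constraint. With that constraint in place, *the Slerp point can itself be the non-global local minimizer* (Section 5).

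In this paper, we prove a corrected theorem by a much shorter route. Let $u(t)$ be the flow, rescaled to a unit sphere. Let $w$ be any global minimizer, and let $v$ be a suitably oriented flattest direction of the quadratic. Up to sign-definite terms, $1-w^\top u$ and $v^\top u$ obey the same linear differential equation. Consequently

$$
\frac{1-w^\top u}{v^\top u}
$$

decreases at a rate at least equal to the optimality gap. Since this ratio is nonnegative, the gap tends to zero.

This proves global convergence from an entire hemisphere, with no assumption on rank, eigenvalue multiplicity or uniqueness of the minimizer (Theorem 1). If the Slerp point lies in the opposite hemisphere, one reflection moves it across without increasing the damage. Proposition 1 shows that some correction is necessary for generic weighting matrices and target directions.

## 2. Related Work

**Quadratic minimization on spheres.** The steering problem is an equality-constrained trust-region subproblem. Subtracting the smallest eigenvalue to obtain a convex quadratic with a flat direction is a standard device (Flippo & Jansen, 1996; Ho-Nguyen & Kılınç-Karzan, 2017). So is improving a point by a reflection (see Lucidi et al., 1998). We borrow both ideas.

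**Global convergence of first-order methods.** The role of the sign of the bottom eigenvector coordinate is known. Beck & Vaisbourd (2018) and Carmon & Duchi (2020) use it on the ball, Mor et al. (2020) use it on the sphere, and it underlies the separation argument of Nguyen et al. Our hemisphere condition is a continuous-time form of theirs, and we do not claim it as new.

The shortest earlier proof of this kind that we know is that of Carmon & Duchi (Propositions 2.1, 2.2 and 3.1, and Lemma 3.2). It shows that the sign is preserved and that limit points are stationary. It then uses the trust-region optimality conditions to show that a stationary point with the right sign is the unique global minimizer. This excludes the *hard case*, in which the linear term has no bottom eigenvector component, and all three works treat that case separately. Convergence to a single point in degenerate cases can be obtained from a Łojasiewicz inequality (Gao et al., 2016). Of these ingredients, our proof keeps only sign preservation, and it includes the hard case.

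**Distance-based Lyapunov arguments.** Dividing by the overlap with an extreme eigenvector is familiar from the analysis of the power method. For Rayleigh quotients, which have no linear term, Alimisis et al. (2021) and Alimisis & Vandereycken (2022) derive rates from convexity-like inequalities. Our final step is the Fejér monotonicity argument for convex gradient flows (Opial, 1967; Bruck, 1975). To our knowledge, the ratio above has not previously been used for a quadratic with a linear term.

## 3. COAST and Its Initialization

### 3.1 The steering problem

Let $p\ge 3$. The data are a unit activation $h\in\mathbb R^p$, a unit target direction $d\in\mathbb R^p$, a budget $\alpha\in(-1,1)$, and a symmetric PSD matrix $\Sigma$. Put $r=\sqrt{1-\alpha^2}$ and $P=I-dd^\top$. The problem is to minimize

$$
J(x)=(x-h)^\top\Sigma(x-h)\quad\text{over}\quad \mathcal M=\{x:\|x\|=1,\ d^\top x=\alpha\}.
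$$

By *the flow* we mean the Riemannian gradient flow $\dot x=-\operatorname{grad}J(x)$ on $\mathcal M$. For $h\ne\pm d$, the Slerp point is

$$
x_0=\alpha d+r\,\frac{Ph}{\|Ph\|}.
$$

Theorem 1 of Nguyen et al. asserts that the following holds for all such data.

> **(S)** The flow started at $x_0$ converges to a global minimizer of $J$ on $\mathcal M$.

### 3.2 Reduction to the unit sphere

**Flattest directions.** Let $\lambda\ge0$ be the smallest eigenvalue of $P\Sigma P$ *as an operator on $d^\perp$*. We call any corresponding unit eigenvector $v\in d^\perp$ a *flattest direction*. On $d^\perp$, define

$$
B=P\Sigma P-\lambda I,\qquad b=\frac1r\,P\Sigma(h-\alpha d),\qquad f(u)=u^\top Bu-2b^\top u .
$$

Then $Bv=0$ and $B\succeq0$, so $f$ is convex.

**The rescaled flow.** Write $x=\alpha d+ru$, where $u$ lies in the unit sphere $S$ of $d^\perp$. Expanding $J$ and using $\|u\|=1$ gives $J(x)=r^2f(u)+\text{const}$. Hence $\operatorname{grad}J(x)=r\operatorname{grad}_S f(u)$. Since $\dot x=r\dot u$, the flow becomes

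$$
\dot u=-\nabla f(u)+\nu u,\qquad \nu=u^\top\nabla f(u). \tag{1}
$$

**The slope along a flattest direction.** Define

$$
c=v^\top\Sigma(h-\alpha d)=\lambda\,v^\top h+(d^\top h-\alpha)\,v^\top\Sigma d. \tag{2}
$$

The second equality follows from $h=Ph+(d^\top h)d$. Because $Bv=0$ and $v^\top b=c/r$, we have

$$
f(u+\tau v)=f(u)-\frac{2c}{r}\,\tau\qquad(u\in d^\perp,\ \tau\in\mathbb R). \tag{3}
$$

Thus the sign of $c$ determines which side of the equator $\{v^\top u=0\}$ is cheaper, while the sign of $v^\top h$ determines which side contains the Slerp point. The last term of (2) can make these signs disagree.

### 3.3 A sign-corrected starting point

> **Algorithm 1: Sign-corrected initialization**
>
> **Input:** $h,d,\alpha,\Sigma$, and a flattest direction $v$.
>
> 1. Compute $c$ by (2). If $c<0$, replace $(v,c)$ by $(-v,-c)$.
> 2. If $v^\top h>0$, return the Slerp point $x_0$.
> 3. If $v^\top h<0$, return its reflection $x_0-2(v^\top x_0)v$.
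> 4. If $v^\top h=0$, return $\alpha d+rv$.

The quantities $v$, $\lambda$ and $v^\top\Sigma d$ can be computed once from $\Sigma$ and $d$. After that, Algorithm 1 takes $O(p)$ operations per activation. By (3), the reflection in step 3 does not increase $J$.

## 4. Theoretical Analysis

We use only two properties of $f$: it is convex, and it is nonincreasing in the direction $v$. We first show that these imply global convergence, and then apply this to steering.

**Lemma 1 (Convergence from a hemisphere).** *Let $f$ be a smooth convex function on a finite-dimensional Euclidean space with unit sphere $S$. Suppose that $v\in S$ and $\beta\ge0$ satisfy $v^\top\nabla f\le-\beta$ on $S$. Let $u(t)\in S$ solve (1) with $v^\top u(0)>0$. Then $u(t)$ converges to a global minimizer $u^*$ of $f$ on $S$, and for all $t>0$,*

$$
f(u(t))-f(u^*)\le\frac{2}{t\;v^\top u(0)},\qquad \|u(t)-u^*\|^2\le\frac{4e^{-\beta t}}{v^\top u(0)} .
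$$

Appendix A.1 contains the proof.

**Remark 1 (Geometric interpretation).** The open hemisphere $\{v^\top u>0\}$ is a model of hyperbolic space, with distance $\rho$ given by

$$
\cosh\rho(u,w)=1+\frac{1-w^\top u}{(v^\top u)(v^\top w)}.
$$

Monotonicity of our ratio therefore says that the hyperbolic distance to each minimizer in this hemisphere never increases. The proof does not use this interpretation.

**Theorem 1 (Global convergence, corrected).** *For any data as in Section 3.1, let $v$ be a flattest direction and define $c$ by (2).*

*(a) If $c\ge0$ and $v^\top x(0)>0$, the flow converges to a global minimizer $x^*$ of $J$ on $\mathcal M$. For all $t>0$,*

$$
J(x(t))-J(x^*)\le\frac{2r^3}{t\;v^\top x(0)},\qquad \|x(t)-x^*\|^2\le\frac{4r^3\,e^{-2ct/r}}{v^\top x(0)} .
$$

*(b) The flow started at the output of Algorithm 1 always converges to a global minimizer.*

*(c) For $h\ne\pm d$, statement (S) holds whenever $c\cdot v^\top h\ge0$ and the two factors are not both zero.*

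Appendix A.2 deduces this from Lemma 1.

The condition in (c) is sufficient, and we do not claim that it is necessary for an individual instance. It does, however, capture every pair $(\Sigma,d)$ for which the original theorem is true outside a null set of inputs.

**Proposition 1 (Scope of the Slerp initialization).** *Fix $\Sigma$ and $d$.*

*(i) If some flattest direction satisfies $v^\top\Sigma d=0$, then (S) holds for every $\alpha$ and every $h$ with $v^\top h\neq0$.*

*(ii) Otherwise, (S) fails on a nonempty open set of pairs $(h,\alpha)$.*

*In particular, (S) holds for almost every $(h,\alpha)$ if and only if some flattest direction satisfies $v^\top\Sigma d=0$.*

Appendix A.3 contains the proof.

Case (i) applies, for example, when $d$ is an eigenvector of $\Sigma$ or when $\lambda$ is a multiple eigenvalue. It forces $\Sigma v=\lambda v$, so $\Sigma$ must have an eigenvector orthogonal to $d$. If $\Sigma$ has distinct eigenvalues, case (ii) therefore holds for almost every $d$.

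## 5. Counterexamples

Both examples have $p=3$ and $d=e_3$. We parametrize the circle $\mathcal M$ by $x=(r\cos\theta,\,r\sin\theta,\,\alpha)$.

**The Slerp point can be a non-global local minimizer.** Take

$$
h=e_1,\qquad \alpha=\frac45,\qquad \Sigma=\begin{pmatrix}1&0&2\\0&3&0\\2&0&4\end{pmatrix}.
$$

The matrix is PSD because $z^\top\Sigma z=(z_1+2z_3)^2+3z_2^2$. Here $r=3/5$, and

$$
J=\frac9{25}\Big[(1+\cos\theta)^2+3\sin^2\theta\Big]=\frac{18}{25}\Big[2+\cos\theta\,(1-\cos\theta)\Big].
$$

The Slerp point is $\theta=0$. It is a strict local minimizer with $J=36/25$, so the flow stays there. But $J=0$ at $\theta=\pi$, and hence (S) is false. With $v=e_1$ we have $v^\top h=1$ and $c=-3/5$. Algorithm 1 returns $\theta=\pi$.

The failure is stable. On the arc $|\theta|\le\pi/3$ we have $J\ge36/25$, and at its endpoints $J=81/50>36/25$. After any sufficiently small change of $(\Sigma,h,\alpha)$, the flow still starts inside this arc, below both endpoint values. It therefore remains in the arc, where $J>1$, although $\min_{\mathcal M}J<1$. In particular, (S) also fails for positive definite matrices.

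**The null set in Proposition 1(i) cannot be omitted.** Take $\Sigma=e_1e_1^\top$, $h=(3/5,0,4/5)$ and $\alpha=0$. Then $J=(\cos\theta-3/5)^2$. The Slerp point $\theta=0$ is stationary with $J=4/25$, while the minimum is $0$. Here $v=e_2$ and $v^\top\Sigma d=v^\top h=c=0$.

**Where the original argument breaks.** Appendix A.3 of Nguyen et al. sets $\tilde h=h-\alpha d$ and takes the centered starting point to be $r\tilde h/\|\tilde h\|$. This vector is not in $d^\perp$ unless $\alpha=d^\top h$. The argument also diagonalizes $\Sigma$ on all of $\mathbb R^p$. It thus studies a flow on a full sphere in $\mathbb R^p$, for which the last term of (2) is absent. The first example exploits that term.

For this different flow, the conclusion of their Case 2 is correct. It follows from Lemma 1 on $\mathbb R^p$, with $B=\Sigma-\lambda_{\min}(\Sigma)I$ and $b=\Sigma\tilde h/r$. Their Case 1 infers global convergence from the absence of non-global local minimizers. The second example shows that other critical points invalidate this inference.

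## 6. Conclusions

The COAST flow need not reach a global minimizer from the Slerp point, but it always does so from the output of Algorithm 1. A single differential inequality gives optimality, convergence of the trajectory, and explicit rates. These results concern the continuous flow, as does the original theorem. We do not analyze discrete steps or claim that the rates are optimal.

## Impact Statement

This work corrects a mathematical guarantee. It does not challenge the measurements of Nguyen et al., whose experiments use a single gradient step. We have not tested how often the sign mismatch occurs in language models, or whether correcting it changes their behavior.

## References

- Alimisis, F., Davies, P., Vandereycken, B., and Alistarh, D. Distributed principal component analysis with limited communication. arXiv:2110.14391, 2021.
- Alimisis, F. and Vandereycken, B. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480, 2022.
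- Beck, A. and Vaisbourd, Y. Globally solving the trust region subproblem using simple first-order methods. *SIAM J. Optim.*, 28, 2018.
- Bruck, R. E. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *J. Funct. Anal.*, 18, 1975.
- Carmon, Y. and Duchi, J. C. First-order methods for nonconvex quadratic minimization. *SIAM Review*, 62, 2020. arXiv:2003.04546.
- Flippo, O. E. and Jansen, B. Duality and sensitivity in nonconvex quadratic optimization over an ellipsoid. *European J. Oper. Res.*, 94, 1996.
- Gao, B., Liu, X., Chen, X., and Yuan, Y. On the Łojasiewicz exponent of the quadratic sphere constrained optimization problem. arXiv:1611.08781, 2016.
- Ho-Nguyen, N. and Kılınç-Karzan, F. A second-order cone based approach for solving the trust-region subproblem and its variants. *SIAM J. Optim.*, 27, 2017.
- Lucidi, S., Palagi, L., and Roma, M. On some properties of quadratic programs with a convex quadratic constraint. *SIAM J. Optim.*, 8, 1998.
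- Martínez, J. M. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM J. Optim.*, 4, 1994.
- Mor, U., Shustin, B., and Avron, H. Solving trust region subproblems using Riemannian optimization. arXiv:2010.07547, 2020.
- Nguyen, T., Nguyen, T. A., Alemohammad, S., and Baraniuk, R. G. Minimizing collateral damage in activation steering. arXiv:2605.01167, 2026.
- Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.*, 73, 1967.

## A. Technical Proofs

### A.1 Proof of Lemma 1 (Convergence from a Hemisphere)

Equation (1) is a gradient flow on a compact manifold, so $u(t)$ exists for all $t\ge0$ and $f(u(t))$ is nonincreasing. Let $w$ be any global minimizer of $f$ on $S$, with value $f^*$. Put

$$
s=v^\top u,\qquad \delta_w=1-w^\top u=\tfrac12\|u-w\|^2 .
$$

**The ratio decreases.** By (1), the hypothesis on $v$, and convexity of $f$,

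$$
\begin{aligned}
\dot s&=\nu s-v^\top\nabla f(u)&&\ge\ \nu s+\beta,\\
\dot\delta_w&=\nu\delta_w+(w-u)^\top\nabla f(u)&&\le\ \nu\delta_w-\big(f(u)-f^*\big).
\end{aligned}
$$

The first line gives $s(t)\ge s(0)\exp\int_0^t\nu>0$, so $V_w=\delta_w/s$ is defined and nonnegative. The terms containing $\nu$ cancel in the quotient rule. Since $s\le1$,

$$
\dot V_w\ \le\ -\frac{f(u)-f^*+\beta V_w}{s}\ \le\ -\big(f(u)-f^*\big)-\beta V_w. \tag{4}
$$

**The values converge.** Integrating (4) gives

$$
t\,\big(f(u(t))-f^*\big)\le\int_0^t\big(f(u(\tau))-f^*\big)\,d\tau\le V_w(0)\le\frac{2}{s(0)} .
$$

This is the first bound. It shows that every accumulation point of $u(t)$ is a global minimizer, so (4) applies to each of them.

**The trajectory converges.** Suppose that $w\ne w'$ are accumulation points, and choose $t_k\to\infty$ with $u(t_k)\to w$. By (4), $\delta_{w'}(t_k)\le V_{w'}(0)\,s(t_k)$. The left side tends to $1-w^\top w'>0$, so $v^\top w>0$. Hence $V_w(t_k)\to0$. Since $V_w$ is nonincreasing, $\delta_w\le V_w\to0$. Thus $u(t)\to w$, contradicting the choice of $w'$.

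By compactness, $u(t)$ therefore has a limit $u^*$. Taking $w=u^*$ in (4) gives $\delta_w\le V_w\le 2e^{-\beta t}/s(0)$, which is the second bound. ∎

### A.2 Proof of Theorem 1 (Global Convergence, Corrected)

**(a)** The function $f$ of Section 3.2 is convex, and (3) gives $v^\top\nabla f=-2c/r$. Apply Lemma 1 on $d^\perp$ with $\beta=2c/r$. The bounds follow from

$$
v^\top x=r\,v^\top u,\qquad x-x^*=r(u-u^*),\qquad J(x)-J(x^*)=r^2\big(f(u)-f(u^*)\big).
$$

**(b)** Step 1 ensures $c\ge0$. Since $v\perp d$, each possible output lies in $\mathcal M$. Its inner product with $v$ is $r|v^\top h|/\|Ph\|>0$ in steps 2 and 3, and $r>0$ in step 4. So (a) applies.

**(c)** Replacing $v$ by $-v$ negates both $c$ and $v^\top h$, so we may assume that both are nonnegative. If $v^\top h>0$, then $v^\top x_0>0$ and (a) applies. Otherwise $v^\top u(0)=0$ and $c>0$. Then (1) gives $v^\top\dot u(0)=2c/r>0$, and (a) applies from any sufficiently small positive time. ∎

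### A.3 Proof of Proposition 1 (Scope of the Slerp Initialization)

**(i)** By (2), $c\cdot v^\top h=\lambda(v^\top h)^2\ge0$. The assumption $v^\top h\ne0$ also gives $h\ne\pm d$, so Theorem 1(c) applies.

**(ii)** By assumption, the linear functional $z\mapsto z^\top\Sigma d$ is injective on $\ker B$. Hence $\ker B$ is a line, and the second smallest eigenvalue $\gamma$ of $B$ is positive. Choose the flattest direction $v$ with $v^\top\Sigma d<0$. Write $u_0=Ph/\|Ph\|$, and let $U$ be the open set of pairs $(h,\alpha)$ satisfying

$$
v^\top h>0,\qquad c<0,\qquad f(u_0)<\gamma-2\|b\|. \tag{5}
$$

*Statement (S) fails on $U$.* On the equator $\{u\in S:v^\top u=0\}$ we have $f\ge\gamma-2\|b\|>f(u_0)$. The flow starts with $v^\top u_0>0$ and never increases $f$. So it cannot cross or accumulate on the equator, and each accumulation point $w$ has $v^\top w>0$. By (3), the reflected point $w-2(v^\top w)v\in S$ satisfies

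$$
f\big(w-2(v^\top w)v\big)=f(w)+\frac{4c}{r}\,v^\top w<f(w).
$$

Thus no accumulation point is a global minimizer.

*The set $U$ is nonempty.* At $h=d$ we have

$$
c=(1-\alpha)\,v^\top\Sigma d<0,\qquad b=\sqrt{\frac{1-\alpha}{1+\alpha}}\;P\Sigma d .
$$

Fix $\alpha<1$ close enough to $1$ that $\|b\|<\gamma/4$. Now take $h=\sqrt{1-\varepsilon^2}\,d+\varepsilon v$, with $\varepsilon>0$ small enough that $c<0$ and $\|b\|<\gamma/4$ still hold. Then $v^\top h>0$ and $u_0=v$, so

$$
f(u_0)=-2b^\top v\le2\|b\|<\gamma-2\|b\|.
$$

All three conditions in (5) hold.

The final assertion follows because $\{v^\top h=0\}$ has measure zero, whereas a nonempty open set has positive measure. ∎
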